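# WHAT DOES THE SOFT DASGUPTA COST OPTIMIZE?

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Probabilistic hierarchies turn hierarchical graph clustering into a continuous problem, in which Dasgupta's cost is replaced by the differentiable score Soft-Das. This relaxation is known not to be integral. We ask which discrete objective it does represent, and answer this for every graph up to absolute constants. With $n$ leaves and $k\ge n-1$ internal nodes, the optimum of Soft-Das is of order $k^{-1/2}$ times the smallest $\ell_{2/3}$ quasi-norm of a tree's per-node costs, whereas Dasgupta's cost is their $\ell_1$ norm. A budgeted form of this statement holds for all $k$. We also show that the integrality gap is $\Theta(\sqrt k)$, and that the loss reaches the output: on some graphs, every global minimizer decodes to a tree that is $\Omega(\sqrt k)$ times worse than optimal. On 8 of the 11 original benchmarks, Soft-Das prefers an explicit hierarchy that ignores the edges to the best tree reported with the method.

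## 1 INTRODUCTION

Hierarchical clustering describes a graph at many resolutions at once, and the cost of Dasgupta (2016) is a standard measure of such a description. To minimize it by gradient descent, Zügner et al. (2022) let every node choose its parent at random. Their Flexible Probabilistic Hierarchy (FPH) model minimizes Soft-Das, which charges each edge the expected size of its lowest common ancestor (LCA). The identity of the LCA and its size are averaged separately. This makes the score cheap to compute, but it also allows a cluster to appear small by being uncertain about which internal node it occupies. We determine how much can be gained in this way, and how it changes the problem being solved.

**Related work.** Zügner et al. (2022) leave open whether Soft-Das is integral. The closest work is Kollovieh et al. (2024), who show by a small example that it is not. They optimize the expected cost of a sampled tree instead, whose optimum equals the discrete one. To our knowledge, no bound on the gap, no description of the soft optimum, and no approximation ratio for its minimizers was known. Guarantees exist for other relaxations, including spreading metrics (Roy & Pokutta, 2016; Charikar & Chatziafratis, 2017), hyperbolic embeddings (Chami et al., 2020), and freely labeled ultrametrics (Sun, 2026). They do not apply to probabilistic hierarchies. We use the Markov chain view of Zügner et al. and two standard tools: grouping clusters by dyadic size, and a maximal inequality in the style of Lévy and Doob.

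**Contributions.** We **(1)** construct a graph-independent hierarchy of soft cost below $2n/\sqrt k$, and **(2)** prove that the integrality gap lies between $\sqrt k/3$ and $4\sqrt k$. As our main result, we **(3)** identify the discrete objective that Soft-Das represents on every graph. Finally, we **(4)** show that minimizing Soft-Das exactly and sampling a tree has worst-case approximation ratio $\Theta(\sqrt k)$. The lower bound also holds for the decoder used by FPH.

## 2 PROBABILISTIC HIERARCHY PRELIMINARIES

Let $G$ be a graph on a set $V$ of $n\ge2$ vertices, without loops and with edge weights $P(i,j)\ge0$. The weights sum to one, although statements about ratios do not depend on this normalization.

**Discrete hierarchies.** Let $T$ be a rooted tree with leaf set $V$. We write $i\wedge j$ for the LCA of $i$ and $j$, and $v\preceq z$ if the leaf $v$ lies below $z$. The *size* $c(z)$ is the number of such leaves, and $p(z)$ is the weight of the edges with LCA $z$. The Dasgupta cost is
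$$\mathrm{Das}(T)=\sum_z p(z)c(z).$$
Its minimum over trees with at most $k$ internal nodes is $\mathrm{Das}_k(G)$.

**Probabilistic hierarchies.** Fix internal nodes $z_1<\dots<z_k$, with root $z_k$. (Zügner et al. write $n'$ for $k$.) A probabilistic hierarchy $\mathcal T=(A,B)$ gives each leaf a distribution over internal nodes, and each non-root internal node a distribution over later ones. Drawing all parents independently yields a tree $\hat{\mathcal T}$.

The *path* $\gamma_x$ consists of $x$ and its ancestors in $\hat{\mathcal T}$, and $x\wedge y$ is the first node shared by $\gamma_x$ and $\gamma_y$. Define
$$N(x,z)=\Pr(z\in\gamma_x),\qquad s(z)=\sum_{v\in V}N(v,z)=\mathbb E\,c(z).$$
We call the deterministic number $s(z)$ the *load* of $z$. The soft cost is
$$\text{Soft-Das}(\mathcal T)=\sum_{i,j}P(i,j)\,\mathbb E\,s(i\wedge j).$$
Its minimum over hierarchies with $k$ internal nodes is $\mathrm{Soft}_k(G)$. Nodes may remain unused, and the two costs agree on deterministic hierarchies. Hence $\mathrm{Soft}_k(G)\le\mathrm{Das}_k(G)$.

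**Decoding.** A tree is obtained from $\mathcal T$ either by sampling $\hat{\mathcal T}$ or by giving every node its most likely parent. We denote the latter tree by $\mathcal T^{\max}$.

## 3 THE DISCRETE PROBLEM BEHIND SOFT-DAS

**Outline.** Sec. 3.1 gives one way to lower the soft cost: spread a single cluster over many internal nodes. Sec. 3.2 shows that this attains the worst-case gap. Sec. 3.3 shows that, on every graph, it accounts for the entire gap up to constants. Sec. 3.4 turns to the decoded trees.

### 3.1 A hierarchy that ignores the graph

**Definition 1** (Diffuse chain). *Let $f_1=a_1=1$, $a_{r+1}=\frac23f_r$, and $f_{r+1}=f_r-\frac4{27}f_r^3$. The diffuse chain of length $b$ has nodes $u_b<\dots<u_1$. A node entering the chain scans $u_b,\dots,u_1$, accepts $u_r$ with probability $a_r$, and takes the first accepted node as its parent. Each $u_r$ with $r>1$ chooses its parent by the same scan, starting at $u_{r-1}$.*

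**Theorem 1.** *Let all leaves enter a diffuse chain of length $k$. On every graph, the soft cost of this hierarchy is*
$$nf_k\le n\sqrt{\frac{27}{8k+19}}<\frac{2n}{\sqrt k}.$$
*(See proof in App. A.1)*

This is a birthday effect. A path visits a typical node with probability of order $k^{-1/2}$, so loads are of order $n/\sqrt k$. Two paths still have $k$ chances to meet, each of order $1/k$. With consistent tie-breaking, $\mathcal T^{\max}$ gives all leaves the same parent and has the worst possible cost $n$.

### 3.2 The integrality gap

**Theorem 2.** *For every graph and every hierarchy $\mathcal T$ with $k$ internal nodes,*
$$\text{Soft-Das}(\mathcal T)\le\mathbb E\,\mathrm{Das}(\hat{\mathcal T})\le4\sqrt k\;\text{Soft-Das}(\mathcal T).$$
*In particular, $\mathrm{Das}_k(G)\le4\sqrt k\,\mathrm{Soft}_k(G)$. On every unweighted complete graph, $\mathrm{Das}_k(G)\ge\frac13\sqrt k\,\mathrm{Soft}_k(G)$. (See proof in App. A.3)*

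The content is the right-hand inequality, which does not depend on $n$ or on the weights. It holds because two paths share their continuation once they meet. A path that meets another one early must therefore add load to many later nodes.

### 3.3 Characterizing the optimum

A diffuse chain can replace any node of a tree. This suggests the following discrete problem.

**Definition 2** (Budgeted tree). *A budgeted tree $(T,b)$ assigns an integer $b_z\ge1$ to each internal node of $T$. Its cost is*
$$\Phi(T,b)=\sum_z\frac{p(z)c(z)}{\sqrt{b_z}}.$$
*We write $\Phi_k(G)$ for the minimum subject to $\sum_zb_z\le k$.*

General hierarchies are much richer than budgeted trees. Their clusters are random, and one internal node can serve many clusters of very different sizes. Nevertheless, each of them can be rounded to a budgeted tree.

**Theorem 3.** *Let $\mathcal T$ have $k$ internal nodes. To each outcome of $\hat{\mathcal T}$ one can assign a budgeted tree $(T',b)$ with at most $k$ internal nodes, such that*
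$$\mathrm{Das}(T')\le2\,\mathrm{Das}(\hat{\mathcal T}),\qquad\mathbb E\sum_z(b_z-1)\le\frac k2,\qquad\mathbb E\,\Phi(T',b)\le144\,\text{Soft-Das}(\mathcal T).$$
*(See proof in App. A.4)*

This yields our **main result**.

**Theorem 4.** *For every graph $G$ and every $k$,*
$$\frac1{288}\,\Phi_{2k}(G)\le\mathrm{Soft}_k(G)\le2\,\Phi_k(G).$$
*(See proof in App. A.5)*

When there are enough nodes for a full binary tree, the budgets can be eliminated.

**Theorem 5.** *Let*
$$\Psi(G)=\min_T\Big(\sum_z\big(p(z)c(z)\big)^{2/3}\Big)^{3/2},$$
*where $T$ ranges over all trees. For every $k\ge n-1$,*
$$\frac{\Psi(G)}{408\sqrt k}\le\mathrm{Soft}_k(G)\le\frac{43\,\Psi(G)}{\sqrt k}.$$
*The lower bound holds for all $k$. (See proof in App. A.6)*

Thus Soft-Das rewards concentrating the cost. If a tree has Dasgupta cost $d$, shared equally by $r$ nodes, its $\ell_{2/3}$ value is $d\sqrt r$. A tree whose cost sits at one node can be $\sqrt r$ times more expensive and have the same value.

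### 3.4 Decoding global minimizers

A relaxation may underestimate the optimum and still select good trees. Soft-Das does not always do so, even if we may choose freely among all near-optimal solutions. Call $\mathcal T$ *$\rho$-optimal* if $\text{Soft-Das}(\mathcal T)\le\rho\,\mathrm{Soft}_k(G)$.

**Theorem 6.** *Fix $\rho\ge1$ and $0<\varepsilon<1$. There are constants $\delta,C>0$ such that each of the following holds for infinitely many $k$.*

*(a) There is a connected weighted graph on which every $\rho$-optimal hierarchy satisfies $\mathrm{Das}(\mathcal T^{\max})\ge\delta\sqrt k\,\mathrm{Das}_k(G)$.*

*(b) There is a connected weighted graph with at most $k^C$ vertices on which every $\rho$-optimal hierarchy satisfies $\mathrm{Das}(\hat{\mathcal T})\ge\delta\sqrt k\,\mathrm{Das}_k(G)$ with probability at least $1-\varepsilon$.*

*(See proof in App. A.7)*

In these graphs, internal nodes can be saved by merging small parts of different communities. Doing so pushes a large cost to the top of the tree. The discrete optimum declines this trade, whereas Soft-Das accepts it and spends some of the saved nodes on hiding that cost. Together with Theorem 2, exact minimization followed by sampling has worst-case approximation ratio $\Theta(\sqrt k)$ in expectation.

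### 3.5 Further considerations

**Constants.** We have not optimized the constants in Theorems 3–5. Theorem 6 is purely asymptotic: $C$ is very large, and the graphs in part (a) have size exponential in a polynomial of $k$.

**Scope.** Our results concern the objective and its global optima. They do not describe the local optima reached by gradient descent, and they make no claim about the tree-sampling divergence. For most-likely-parent decoding we prove only a lower bound on the approximation ratio.

## 4 COMPARISON WITH REPORTED RESULTS

The effect is visible at practical sizes. For $k=512$, Theorem 1 gives a soft cost of at most $0.0811\,n$. Table 1 compares this bound with the best Dasgupta cost of any method in Tables 1 and 3 of Zügner et al. (2022) at the same $k$. For a tree, that number is also its soft cost.

| Dataset | $n$ | Best reported tree | Diffuse chain (upper bound) |
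|---|---|---|---|
| PolBlogs | 1,222 | 262.48 | **100** |
| Brain | 1,770 | 503.67 | **144** |
| Citeseer | 2,110 | **77.16** | 172 |
| Genes | 2,194 | 183.63 | **178** |
| Cora-ML | 2,810 | 254.78 | **228** |
| OpenFlight | 3,097 | 355.61 | **252** |
| WikiPhysics | 3,309 | 537.95 | **269** |
| ogbn-arxiv | 169,343 | 14,354 | **13,734** |
| ogbl-collab | 232,865 | **13,493** | 18,886 |
| DBLP | 317,080 | 31,138 | **25,716** |
| ogbn-products | 2,385,902 | **144,157** | 193,497 |

Table 1: Soft-Das at $k=512$. The last column is computed from Theorem 1, without training.

On eight datasets, the objective prefers a hierarchy that contains no information about the edges. The reported trees were evaluated with the discrete cost, so their quality is not in question. The comparison suggests that initialization and local search deserve part of the credit for them.

## 5 CONCLUSION

Up to constants, Soft-Das is a relaxation of a budgeted tree problem in which spending $b$ nodes on a cluster divides its cost by $\sqrt b$. With enough nodes, this replaces the $\ell_1$ norm in Dasgupta's cost by the $\ell_{2/3}$ quasi-norm. The worst-case price is $\Theta(\sqrt k)$, both in the optimal value and in the sampled tree. Adding internal nodes therefore makes the model more expressive and its objective less faithful in the worst case.

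## A PROOFS

### A.1 Proof of Theorem 1

Suppose that exactly $c$ leaves pass through a diffuse chain of length $b$. Each path visits the nodes $u_r$ independently with probabilities $a_r$, so $s(u_r)=ca_r$.

Two paths entering from different nodes use different parent choices until they meet. They therefore first meet at $u_r$ with probability $a_r^2\prod_{r<r'\le b}(1-a_{r'}^2)$. The expected load at their meeting point is $cg_b$, where $g_1=1$ and
$$g_{r+1}=a_{r+1}^3+(1-a_{r+1}^2)g_r.$$
Substituting $a_{r+1}=\frac23f_r$ gives $g_r=f_r$ by induction. Finally,
$$f_{r+1}^{-2}=f_r^{-2}\big(1-\tfrac4{27}f_r^2\big)^{-2}\ge f_r^{-2}+\tfrac8{27},$$
so $f_b^{-2}\ge(8b+19)/27$. Take $c=n$ and $b=k$. □

### A.2 Two lemmas on meeting paths

Condition on the paths of some fixed nodes. The parents of all nodes off these paths remain independent, with their original laws. Hence another path $\gamma_x$, stopped at its first node $Y$ on the exposed paths, is an ordinary stopped walk of the Markov chain. A walk can reach an exposed node $z$ only at or after this first hit. The Markov property gives
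$$N(x,z)=\mathbb E[N(Y,z)\mid\text{exposed paths}]\ \ge\ \Pr(Y=z\mid\text{exposed paths}).\tag{1}$$

For nodes $x,y$ that are not the same leaf, define
$$\kappa(x,y)=\mathbb E\,N(x,x\wedge y).$$
This is the probability that a fresh walk from $x$ visits $x\wedge y$.

**Lemma 1.** *Let $S$ be a set of internal nodes and let $\mu>0$. Let $E$ be the event that $x\wedge y\in S$ and $|\gamma_x\cap S|\le\mu$. Then*
$$\Pr(E)\le\mu\max_{z\in S}N(x,z)\qquad\text{and}\qquad\Pr(E)^2\le\mu\,\kappa(x,y).$$

*Proof.* Condition on $\gamma_y$, and put $\pi(z)=\Pr(x\wedge y=z\mid\gamma_y)$. By (1), $\pi(z)\le N(x,z)$. Let $\Lambda$ consist of the last $\lfloor\mu\rfloor$ nodes of $S$ on $\gamma_y$, or all of them if there are fewer.

The two paths agree from $x\wedge y$ onwards, so $E$ implies $x\wedge y\in\Lambda$. Thus $\Pr(E\mid\gamma_y)\le\sum_{z\in\Lambda}\pi(z)$, which gives the first bound. By Cauchy–Schwarz,
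$$\Pr(E\mid\gamma_y)^2\le\mu\sum_z\pi(z)^2\le\mu\sum_z\pi(z)N(x,z).$$
Taking expectations and applying Jensen's inequality gives the second bound. □

We next reveal the tree from the bottom up. Let $\mathcal F_0$ be trivial. For $1\le t\le k$, let $\mathcal F_t$ record the parents of all leaves and of $z_1,\dots,z_{t-1}$. Put $X_0(v)=v$, and for $t\ge1$ let $X_t(v)$ be the first node of $\gamma_v$ in $\{z_t,\dots,z_k\}$. These nodes are $\mathcal F_t$-measurable. Given $\mathcal F_t$, the paths starting from them have their original joint law.

Fix an edge $(i,j)$ and put $Z=i\wedge j$. Call $t$ *active* if $t=0$ or $z_t\le Z$. This event is $\mathcal F_t$-measurable, and on it $Z=X_t(i)\wedge X_t(j)$.

For a leaf $v$, let $Y_v$ be the first node of $\gamma_v$ on $\gamma_i\cup\gamma_j$. Define a stopping time by $\tau_v=0$ if $v\in\{i,j\}$, and by $Y_v=z_{\tau_v}$ otherwise. Then $Y_v=X_{\tau_v}(v)$. Moreover, $v\preceq Z$ exactly when $\tau_v$ is active. In that case $Y_v$ is one of $X_{\tau_v}(i)$ and $X_{\tau_v}(j)$, and we let $Y_v'$ be the other. The two may coincide.

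**Lemma 2.** $\displaystyle\mathbb E\,s(Z)=\mathbb E\sum_{v\preceq Z}\kappa(Y_v,Y_v')$.

*Proof.* Exposing $\gamma_i$ and $\gamma_j$ in (1) gives $\mathbb E\,N(v,Z)=\mathbb E\,N(Y_v,Z)$. If $\tau_v$ is not active, then $Y_v>Z$ and $N(Y_v,Z)=0$. If it is active, then $\mathbb E[N(Y_v,Z)\mid\mathcal F_{\tau_v}]=\kappa(Y_v,Y_v')$. Sum over $v$. □

### A.3 Proof of Theorem 2

Fix $x,y$ and $\alpha>0$, and let $S$ be the set of internal nodes with $N(x,z)\le\alpha$. Then $\mathbb E|\gamma_x\cap S|\le\alpha k$. Lemma 1 with $\mu=\sqrt k$ and Markov's inequality give
$$\Pr\big(N(x,x\wedge y)\le\alpha\big)\le\alpha\sqrt k+\Pr\big(|\gamma_x\cap S|>\sqrt k\big)\le2\alpha\sqrt k.$$
Therefore
$$1\ge\kappa(x,y)\ge\int_0^{1/(2\sqrt k)}(1-2\alpha\sqrt k)\,d\alpha=\frac1{4\sqrt k}.$$
Lemma 2 now yields $\mathbb E\,s(Z)\le\mathbb E\,c(Z)\le4\sqrt k\,\mathbb E\,s(Z)$ for each edge. Summing over edges proves both inequalities.

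For the complete graph we use the bound of Dasgupta (2016). In any triple of leaves, at least two of the three pairs have the third leaf below their LCA. Every tree therefore costs at least $2+\frac23(n-2)>\frac23n$. By Theorem 1, $\mathrm{Soft}_k(G)\le2n/\sqrt k$. □

### A.4 Proof of Theorem 3

For a random variable $X\ge0$ with finitely many values, its *upper quartile* is the least value $q$ of $X$ with $\Pr(X>q)\le\frac14$. It satisfies $\Pr(X\ge q)\ge\frac14$. We use the following standard maximal inequality.

**Lemma 3.** *If each $\xi_t\ge0$ is $\mathcal F_t$-measurable and $\Pr(X\ge\xi_t\mid\mathcal F_t)\ge\frac14$, then $\mathbb E\max_t\xi_t\le4\,\mathbb EX$.*

*Proof.* Stopping at the first $t$ with $\xi_t>u$ gives $\Pr(X>u)\ge\frac14\Pr(\max_t\xi_t>u)$. Integrate over $u\ge0$. □

**Step 1: budgets along paths.** Let $r$ range over $1,2,4,\dots$. Define $m_r(x)$ as the largest $m\ge1$ such that $\gamma_x$ contains at least $m$ internal nodes of load at most $r/m$, or as $0$ if there is no such $m$.

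Let $s_1\le s_2\le\dots$ be the loads on the path of a leaf $v$. They are almost surely positive, and $m_r(v)\ge m$ exactly when $ms_m\le r$. Hence
$$\sum_r\frac{m_r(v)^2}r=\sum_m(2m-1)\sum_{r\ge ms_m}\frac1r\le4\sum_m\frac1{s_m}.$$
Summed over all leaves, the right side has expectation $4\sum_{z:s(z)>0}\mathbb E\,c(z)/s(z)\le4k$.

Let $q_r(x)$ be the upper quartile of $m_r(x)$, and put $q_r^*(v)=\max_tq_r(X_t(v))$. Since $m_r(v)\ge m_r(X_t(v))$, Lemma 3 applies with $X=m_r(v)^2$ and $\xi_t=q_r(X_t(v))^2$. We obtain
$$\mathbb E\sum_v\sum_r\frac{q_r^*(v)^2}r\le16k.\tag{2}$$

**Step 2: small budgets force large loads.** Let $\sigma(x,y)$ be the upper quartile of $s(x\wedge y)$. We claim that, for every $r$,
$$\frac1{1+q_r(x)}\le\frac{\sigma(x,y)}r+4\kappa(x,y).\tag{3}$$
Write $q=q_r(x)$ and $\sigma=\sigma(x,y)$. The claim is immediate if $\sigma\ge r/(q+1)$.

Otherwise, let $S=\{z:s(z)\le\sigma\}$. With probability at least $\frac12$, both $x\wedge y\in S$ and $m_r(x)\le q$. The latter implies $|\gamma_x\cap S|\le q$, because $q+1$ nodes of $S$ on $\gamma_x$ would give $m_r(x)\ge q+1$. Lemma 1 with $\mu=q+1$ yields $\frac14\le(q+1)\kappa(x,y)$, which proves (3).

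Now fix an edge $(i,j)$ with LCA $Z$. Let $\sigma^*$ be the maximum of $\sigma(X_t(i),X_t(j))$ over active times. Lemma 3, with $\xi_t=0$ at inactive times, gives $\mathbb E\,\sigma^*\le4\,\mathbb E\,s(Z)$.

Define the *scale* $r(z)$ of a nonempty node as the power of two with $r(z)/2<c(z)\le r(z)$. Inequality (3) is deterministic and holds for all $r$, so we may apply it to $(Y_v,Y_v')$ with the random value $r=r(Z)$. We sum over the at most $r(Z)$ leaves $v\preceq Z$ and use Lemma 2:
$$\mathbb E\sum_{v\preceq Z}\frac1{1+q^*_{r(Z)}(v)}\le\mathbb E\,\sigma^*+4\,\mathbb E\,s(Z)\le8\,\mathbb E\,s(Z).\tag{4}$$

**Step 3: contraction.** Delete the empty nodes of $\hat{\mathcal T}$, and contract every edge between internal nodes of equal scale. Call the result $T'$. The size of each LCA at most doubles, so $\mathrm{Das}(T')\le2\,\mathrm{Das}(\hat{\mathcal T})$.

For a node $w$ of $T'$ with scale $r$, set
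$$x_w=\frac1r\sum_{v\preceq w}q_r^*(v)^2,\qquad b_w=1+\lfloor x_w/32\rfloor.$$
Distinct nodes of $T'$ with equal scale have disjoint leaf sets. Thus (2) gives $\mathbb E\sum_w(b_w-1)\le k/2$.

Suppose that $Z$ is contracted into $w$. Since $c(Z)>r/2$, the mean of $q_r^*(v)$ over $v\preceq Z$ is at most $\sqrt{2x_w}\le8\sqrt{b_w}$. By Jensen's inequality,
$$\sum_{v\preceq Z}\frac1{1+q_r^*(v)}\ge\frac{c(Z)}{9\sqrt{b_w}}\ge\frac{c(w)}{18\sqrt{b_w}}.$$
Combining this with (4) and summing over edges gives $\mathbb E\,\Phi(T',b)\le144\,\text{Soft-Das}(\mathcal T)$. □

### A.5 Proof of Theorem 4

For the upper bound, take a budgeted tree and replace each internal node $z$ by a diffuse chain of length $b_z$. The nodes entering this chain are the leaf children of $z$ and the final nodes of the chains of its internal children. Since $a_1=1$, every path through a chain visits its final node. By App. A.1, the soft cost is $\sum_zp(z)c(z)f_{b_z}\le2\Phi(T,b)$.

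For the lower bound, apply Theorem 3 to an optimal hierarchy. Some outcome satisfies
$$\frac{\sum_z(b_z-1)}{k/2}+\frac{\Phi(T',b)}{144\,\mathrm{Soft}_k(G)}\le2.$$
For this outcome, $\sum_zb_z\le2k$ and $\Phi(T',b)\le288\,\mathrm{Soft}_k(G)$. □

### A.6 Proof of Theorem 5

Write $d_z=p(z)c(z)$. Hölder's inequality gives
$$\sum_zd_z^{2/3}\le\Phi(T,b)^{2/3}\Big(\sum_zb_z\Big)^{1/3}.$$
Hence $\Psi(G)\le\sqrt{2k}\,\Phi_{2k}(G)\le408\sqrt k\,\mathrm{Soft}_k(G)$.

For the upper bound, let $T$ attain $\Psi(G)$. We may assume that each internal node has at least two children, so there are at most $n-1\le k$ of them. If $k\le2$, then $\mathrm{Soft}_k(G)\le\mathrm{Das}(T)\le\Psi(G)$ suffices.

Let $k\ge3$. Contract all edges between internal nodes whose sizes lie in the same interval $(8^{l-1},8^l]$, $l\ge1$. Remaining nodes in the same interval have disjoint leaf sets, so the number of remaining nodes is at most
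$$\frac n2+\sum_{l\ge2}\frac n{8^{l-1}}=\frac{9n}{14}\le\frac{6k}7.$$
The cost $d'_w$ of a new node is at most eight times the total cost of the nodes contracted into it. By subadditivity of $x^{2/3}$,
$$F:=\sum_w(d'_w)^{2/3}\le4\Psi(G)^{2/3}.$$
Set $b_w=1+\lfloor k(d'_w)^{2/3}/(7F)\rfloor$. These budgets sum to at most $k$, and their cost is at most $\sqrt{7/k}\,F^{3/2}\le8\sqrt{7/k}\,\Psi(G)$. Theorem 4 and $16\sqrt7<43$ finish the proof. □

### A.7 Proof of Theorem 6

We use unnormalized weights. Both constructions have a small constant $\beta>0$ and a parameter $M$, a sufficiently large multiple of four. We set
$$k=\lceil(1+\beta)W\rceil,\qquad t=\lfloor\sqrt k\rfloor,\qquad g=\lceil2/\beta\rceil,$$
where $W=M$ in part (a) and $W=\Theta(M\log M)$ in part (b). In both parts we first show
$$\mathrm{Das}_k(G)\le2g+4,\qquad\Phi_k(G)\le15.\tag{5}$$
By Theorem 4, a $\rho$-optimal hierarchy then has soft cost at most $30\rho$. We show that any such hierarchy decodes to a tree of cost at least $\beta^2t/2$.

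The graphs below are disconnected. To connect them, run the construction for $2\rho$ and add connecting edges of total weight $1/n$. This raises the bounds in (5) by at most one and lowers no cost.

#### A.7.1 Ports and peripheries

There are $M$ vertices called *ports*, arranged in $M/2$ *twin pairs*. There are also $t$ disjoint sets called *peripheries*, each with $U$ vertices. Here $U$ is at least the total number of non-periphery vertices. Each port is assigned to one periphery and joined to all its vertices by edges of weight $1/(MU^2)$.

These edges have total weight $1/U$. They cost at most $2$ if each periphery lies with its ports in a cluster containing no vertex of another periphery. They contribute at most $2(t+1)/\sqrt k\le3$ to $\Phi$ if all periphery vertices are children of a root with budget at least $k/4$.

**Lemma 4.** *For large $M$, ports can be assigned so that the following holds. Every tree in which at least $5\beta M$ twin pairs have an LCA of size at most $U$ costs at least $\beta^2t$.*

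*Proof.* Assign ports independently and uniformly. Fix a partition of the $t$ peripheries into parts of at most $2\beta t$ each. A twin pair is assigned within one part with probability at most $2\beta$. By Hoeffding's inequality, more than $\frac32\beta M$ pairs are so assigned with probability at most $e^{-\beta^2M}$. There are at most $t^t=e^{o(M)}$ partitions, so some assignment has at most $\frac32\beta M$ such pairs for every partition.

Given a tree, call its maximal clusters of size at most $\beta tU$ *pieces*, counting single leaves as clusters. We may assume $\beta t\ge1$. A piece is the *home* of a periphery if it contains more than half of it. Group the peripheries by home, putting those without a home in singleton parts. Each part has at most $2\beta t$ members.

At least $\frac72\beta M$ twin pairs therefore share a piece but have their peripheries in different parts. In each such pair, some port lies in a piece that is not the home of its periphery. At least $U/2$ of its edges then have an LCA of size greater than $\beta tU$. The total cost is at least
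$$\tfrac72\beta M\cdot\frac U2\cdot\frac{\beta tU}{MU^2}\ge\beta^2t.\qquad\square$$

A *bunch of size $h$* at a port consists of $h$ new vertices, each joined only to that port, with weight $1/(Wh^2)$. If the bunch and its port lie in a cluster of size at most $\lambda h$, the bunch costs at most $\lambda/W$.

#### A.7.2 Part (a): most likely parents

Let $R=30\rho$, $\beta=1/(64R)$, $W=M$, $L=k^{k+2}$, and $U=L^{M+2}$. For $1\le a\le M/2$, both ports of pair $a$ receive a bunch of size $L^{2a}$. We also add a matching of $M/2$ edges on new vertices, each of weight $2/M$.

**Verifying (5).** For the discrete tree, use one node per port and its bunch. Add one node per periphery, joining it to its ports' nodes. Cluster the matching in groups of at most $g$ edges, and add a root. This takes at most $M+t+\beta M/4+2\le k$ nodes and costs at most $2+2+2g$.

For the budgeted tree, use one node per twin pair and its two bunches, and one node per two matching edges. Give these $3M/4$ nodes budget one. Attach them and all periphery vertices to a root with the remaining budget. The cost is at most $4+4+3$.

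**Counting nodes.** Let $\text{Soft-Das}(\mathcal T)\le R$. If $Z$ is the LCA of a uniformly random matching edge, then $\mathbb E\,s(Z)\le R$ and $\Pr(Z=z)\le2s(z)/M$. Nodes of load at most $2R$ thus carry probability at least $\frac12$, and each carries at most $4R/M$. There are at least $M/(8R)=8\beta M$ of them.

Now let $Z$ be the LCA of a port in pair $a$ and a uniformly random vertex of its bunch, and put $h=L^{2a}$. Then $\mathbb E\,s(Z)\le RMh$ and $\Pr(Z=z)\le s(z)/h$. For large $M$,
$$\Pr\big(s(Z)\notin(h/L,hL]\big)\le\frac{k+RM}L<k^{-k}.\tag{6}$$
The $M/2$ intervals $(L^{2a-1},L^{2a+1}]$ are disjoint and lie above $2R$. By (6), each contains the load of some node. If $J$ of them contain the load of exactly one node, then
$$M-J+8\beta M\le k\le M+\beta M+1,$$
so $J\ge5\beta M$.

**Decoding.** Let $z$ be the unique node for such an interval. By (6), both ports $u$ of the corresponding pair have $N(u,z)>1-k^{-k}$.

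The path of any leaf in $\mathcal T^{\max}$ has at most $k$ steps, each of probability at least $1/k$. It is therefore sampled with probability at least $k^{-k}$. It follows that both ports lie below $z$ in $\mathcal T^{\max}$. It also follows that the size of $z$ in $\mathcal T^{\max}$ is at most $k^ks(z)\le U$. Lemma 4 gives $\mathrm{Das}(\mathcal T^{\max})\ge\beta^2t$.

#### A.7.3 Part (b): sampling on graphs of polynomial size

To keep the graph small, we identify each twin pair by a set of bunch sizes. Define the constants
$$R=\frac{4400\rho}\varepsilon,\quad D_0=(4R)^3,\quad\beta=\frac1{64D_0},\quad D=\Big(\frac{2R}\beta\Big)^3,\quad\eta=\frac\beta{4D},\quad Q=\Big\lceil\frac2\eta\Big\rceil,$$
and fix an integer $L>2D$. Let $\ell=\lceil4\eta^{-2}\ln M\rceil$ and $W=M\ell$.

Choose $M/2$ subsets of $\{1,\dots,Q\ell\}$, each of size $\ell$, with pairwise intersections at most $\eta\ell$. To see that they exist, let each set pick one uniform element from each of $\ell$ consecutive intervals of length $Q$. By Hoeffding's inequality, a given pair of sets fails with probability at most $e^{-\eta^2\ell/2}\le M^{-2}$.

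Assign one set to each twin pair. Both of its ports receive a *code bunch* of size $L^a$ for each $a$ in that set. Every port also receives a *cap bunch* of size $L^a$ for each $Q\ell<a\le(Q+1)\ell$. There are $W$ bunches of each kind.

A port together with its bunches of size at most $L^a$ has at most $2L^a$ vertices. We may therefore take $U=2ML^{(Q+1)\ell}$, which gives $n\le(t+1)U=k^{O(1)}$.

**Verifying (5).** For the discrete tree, give each port $\ell$ nested clusters that add its code bunches in increasing order. Split the ports of each periphery into groups of at most $g$, using at most $M/g+t$ groups overall. Each group receives $\ell$ further nested clusters, which contain its ports and add their cap bunches size by size. Add one node per periphery and a root. For large $M$ this takes at most
$$W+(M/g+t)\ell+t+1\le k$$
nodes, and it costs at most $2+2g+2$.

For the budgeted tree, let twins share their code clusters, and let groups of two twin pairs share their cap clusters. Give these $3W/4$ nodes budget one. Attach everything else to a root with the remaining budget. The cost is at most $4+8+3$.

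**Most bunches lie in small clusters.** Let $\text{Soft-Das}(\mathcal T)\le30\rho$, and take $(T',b)$ from Theorem 3. The expectation of $\sum_zb_z+W\Phi(T',b)$ is at most $\frac32k+4320\rho W\le\varepsilon RW$. With probability at least $1-\varepsilon$, therefore,
$$\sum_zb_z+W\Phi(T',b)\le RW.\tag{7}$$
Fix such an outcome.

The *anchor* of a bunch of size $h$ is the lowest ancestor of its port in $T'$ that contains at least half of the bunch. The bunch is *$\lambda$-good* if its anchor has size at most $\lambda h$. We claim that
$$\text{at most }2RW/\lambda^{1/3}\text{ bunches are not }\lambda\text{-good}.\tag{8}$$
Give an edge of a bunch of size $h$ *mass* $1/h$ and *stretch* $c(z)/h$, where $z$ is its LCA. Put $\theta=\lambda^{1/3}$. Edges of stretch greater than $\lambda$ are of two kinds.

- Edges of stretch greater than $\theta\sqrt{b_z}$ have total mass at most $W\Phi(T',b)/\theta$.
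- For fixed $z$, at most $c(z)$ edges have LCA $z$ and stretch in $(\lambda,\theta\sqrt{b_z}]$, since each has its own pendant leaf. Each has mass at most $\theta\sqrt{b_z}/c(z)$. They exist only if $\sqrt{b_z}>\theta^2$, so their total mass is at most $b_z/\theta$.

By (7), the two kinds have total mass at most $RW/\theta$. A bunch that is not $\lambda$-good contributes at least $\frac12$ to this mass, which proves (8).

In particular, at most $W/2$ bunches are not $D_0$-good, and at most $\beta W$ are not $D$-good. The anchor of a $D$-good bunch of size $h$ has size in $[h/2,Dh]$. Since $L>2D$, $D$-good bunches of different sizes have different anchors.

**Counting cap anchors.** At least $W/2$ cap bunches are $D_0$-good, and hence $D$-good. A node anchors at most $2D_0$ of them. This gives at least $W/(4D_0)=16\beta W$ nodes, all of size greater than $DL^{Q\ell}$.

**Counting code anchors.** Call the maximal clusters of size at most $DL^{Q\ell}$ *blocks*, again allowing single leaves. A block is *crowded* if it contains more than $4D$ ports.

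Fix a block and a cap size $h$. The anchors of its ports' $D$-good bunches of size $h$ all contain the block, so they are nested. The largest has size at most $Dh$ and contains half of each of these bunches. Hence there are at most $2D$ such bunches. At least half of the cap bunches of ports in crowded blocks are therefore not $D$-good. It follows that at most $2\beta M$ ports lie in crowded blocks.

Let $J$ be the number of twin pairs that share a block. At least $M-2\beta M-2J$ ports lie in an uncrowded block without their twin. Each has at least $\ell-4D\eta\ell=(1-\beta)\ell$ code bunches whose sizes are used by no other port of its block. Among all these bunches, the $D$-good ones have anchors inside their own blocks. These anchors are thus distinct from each other and from the cap anchors counted above.

Since $T'$ has at most $k\le(1+2\beta)W$ internal nodes,
$$(1+2\beta)W\ \ge\ 16\beta W+(M-2\beta M-2J)(1-\beta)\ell-\beta W\ \ge\ (1+12\beta)W-2J\ell.$$
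Hence $J\ge5\beta M$. Blocks have size at most $U$, so Lemma 4 gives $\mathrm{Das}(T')\ge\beta^2t$. By Theorem 3, $\mathrm{Das}(\hat{\mathcal T})\ge\beta^2t/2$.

In both parts, $\beta$ and $g$ are constants and $t=\lfloor\sqrt k\rfloor$. Comparison with (5) completes the proof. □
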